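# A short proof of facet characterization and separation for disjunctive constraints with network flow representation

Claude

*Autonomous unpublished manuscript*

**Abstract**
Dobrovoczki and Kis studied two polytopes associated with a disjunctive constraint that is represented by a network of trees. They characterized the facet inducing cuts by the connectivity of two subgraphs, and showed how to separate facets in polynomial time. We give one short, self-contained proof of these results for both polytopes. As in their work, the network is assumed to be reduced when the total flow is prescribed, and the two-subgraph criterion then assumes that there are no further valid equations. The proof uses reachability in the residual graph of a single flow. It also yields the dimension of the face induced by every dominating cut, and shows that two maximum flow computations suffice for separation.

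**Keywords** Disjunctive programming · Cayley embedding · Facets · Residual graph

## 1 Introduction

A disjunctive constraint requires a vector $x$ to lie in one of the polytopes $P_1,\dots,P_m\subseteq\mathbb R^n_{\ge0}$. The convex hull formulation of Balas (1985) uses a copy of $x$ for each alternative. The embedding formulations of Vielma (2018) avoid the copies by working with

$$P^{\rm emb}=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\{\epsilon_i\}\Big),\tag{1}$$

where $\epsilon_i$ is the $i$th unit vector of $\mathbb R^m$. This polytope may have exponentially many facets, so one needs to recognize and to separate them.

Kis and Horváth (2022) introduced a network representation of (1), in which valid inequalities come from $s$–$t$ cuts. It has two variants, $P^{\rm emb}_{\le}$ and $P^{\rm emb}_{=}$, and the second prescribes the total flow. Dobrovoczki and Kis (2024) proved that a dominating cut induces a facet exactly when two associated subgraphs are connected (their Theorems 5 and 6). For $P^{\rm emb}_=$, this requires a reduced network and no additional valid equations. They also proved that two successive choices of a connected component turn a violated cut into a violated facet (their Propositions 9–13 and Theorems 7 and 8).

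Their criterion for $P^{\rm emb}_{\le}$ rests on the facet theorem of Kis and Horváth (2022). The criterion for $P^{\rm emb}_=$ uses that result, together with flows constructed to lie strictly between their bounds on specified subgraphs. The affine hull has its own proof. The two separation algorithms are analyzed one at a time, by rerouting flows, comparing nested cuts, and examining the trees that lie between two extreme cuts.

We prove these results without those steps. The key observation is that, in the residual graph of any flow with positive capacities, every inner node lies on a walk whose two ends carry variables of the polytope. Consequently an arbitrary optimal flow reveals all equations of a face. Counting them gives both facet criteria and the affine hull at once. The same flow stays optimal during both steps of separation, so it never has to be modified. Apart from elementary facts about polytopes, we use only the max-flow min-cut theorem and augmenting paths (Ford and Fulkerson, 1962).

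Several ingredients are known. The two choices of a component, and the idea of perturbing a flow along paths at $\lambda=(1/m,\dots,1/m)$, come from Dobrovoczki and Kis (2024). The description of minimum cuts as closed sets of a residual graph is due to Picard and Queyranne (1980). Wallace and Wets (1993) gave a connectivity criterion for the facets among the Gale–Hoffman inequalities, where every node may have external flow. Joormann et al. (2016) obtained a violated Gale–Hoffman inequality with one connected side from one maximum flow. Finally, the vectors deliverable to a set of sinks form a polymatroid (Megiddo, 1974), and the faces of polymatroids can be described through their rank functions (Edmonds, 1970; Fujishige, 2005). That description would still have to be translated into the network, and we do not use it.

Section 2 puts both polytopes into one flow model and proves the reachability property. Section 3 determines the affine hull and the facet inducing cuts. Section 4 treats separation, and Sect. 5 concludes.

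## 2 Background and preliminary results

### 2.1 The network and its cuts

Let $G$ be a directed graph with source $s$, sink $t$, and *terminals* $V_t=\{v_1,\dots,v_n\}$. The arcs at $t$ are $v_1t,\dots,v_nt$. The graph $G\setminus\{t\}$ is an arc-disjoint union of trees $G_1,\dots,G_m$, directed away from their root $s$, which share only $s$ and terminals. The terminals in $G_i$ are exactly its leaves. Nodes outside $V_t\cup\{s,t\}$ are called *inner*.

In the network $N(x,\lambda)$, an arc $e$ of $G_i$ has capacity $c_e=\beta_e\lambda_i$, where $\beta_e>0$, and $v_jt$ has capacity $x_j$. Let $\alpha_i$ be the sum of $\beta_e$ over the arcs of $G_i$ leaving $s$. Let $R_\le$ consist of the nonnegative vectors $(x,\lambda)$ with

$$\sum_{i=1}^m\lambda_i=1,\tag{2}$$

and let $R_=$ consist of those that also satisfy

$$\sum_{j=1}^n x_j=\sum_{i=1}^m\alpha_i\lambda_i.\tag{3}$$

For $\star\in\{\le,=\}$, the polytope $P=P^{\rm emb}_\star$ is the convex hull of the points $(x,\epsilon_i)\in R_\star$ for which $N(x,\epsilon_i)$ has an $s$–$t$ flow of value $\sum_jx_j$.

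For $P^{\rm emb}_=$ we assume throughout that every inner node $v$, with entering arc $e(v)$, satisfies

$$\beta_{e(v)}<\sum_{e\text{ leaves }v}\beta_e.\tag{4}$$

This is one of the two conditions defining the *reduced* networks of Dobrovoczki and Kis (2024). Remark 1 shows that it cannot be omitted. For $P^{\rm emb}_\le$ we need neither condition.

The first proposition is known from Kis and Horváth (2022), and its proof is Balas' argument.

**Proposition 1** *A point $(x,\lambda)\in R_\star$ lies in $P$ if and only if $N(x,\lambda)$ has an $s$–$t$ flow of value $\sum_jx_j$.*

*Proof* The constraints on such a flow are jointly linear in the flow and $(x,\lambda)$, so they are preserved by convex combinations. Conversely, take such a flow. For each $\lambda_i>0$, restrict it to $G_i$, divide by $\lambda_i$, and let $x^i$ be the vector delivered to the terminals. Then $(x,\lambda)=\sum_{i:\lambda_i>0}\lambda_i(x^i,\epsilon_i)$. If (3) holds, all arcs leaving $s$ are saturated, so each $(x^i,\epsilon_i)$ satisfies (3) too. □

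For $U\subseteq V_t$ put $\overline U=V_t\setminus U$. An $s$–$t$ cut $[S,\overline S]$ is a *cut w.r.t. $U$* if $S\cap V_t=U$. Let $k_i(S)$ be the sum of $\beta_e$ over the arcs of $G_i$ leaving $S$, and let $k_i$ be its minimum over the cuts w.r.t. $U$. The cut is *dominating* if $k_i(S)=k_i$ for all $i$. The inner nodes of different trees can be placed independently, so the dominating cuts are exactly the minimizers of $\sum_ik_i(S)$. The inequality of $U$ is

$$g_U(x,\lambda):=\sum_{i=1}^m k_i\lambda_i-\sum_{j:\,v_j\in\overline U}x_j\ \ge\ 0.\tag{5}$$

It is valid for $P$ by Proposition 1. Let $F_U$ be the face on which it is tight. We call $U$ *facet inducing* if $F_U$ is a facet.

### 2.2 One flow model for both polytopes

Define a graph $H$, a set $T$ of its nodes, and supplies $b_v$ as follows.

- For $P^{\rm emb}_=$, let $H=G\setminus\{s,t\}$ and $T=V_t$. Let $b_v$ be the total capacity of the arcs from $s$ to $v$.
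- For $P^{\rm emb}_\le$, let $H=G\setminus\{t\}$ and $T=V_t\cup\{s\}$. Let $b_s=\sum_i\alpha_i\lambda_i$, and $b_v=0$ otherwise. Append to $x$ the slack coordinate $x_s=b_s-\sum_jx_j$, which changes no dimensions.

Put $x_{v_j}=x_j$, and $x_v=0$ for inner nodes. We write $x(W)=\sum_{v\in W}x_v$, and likewise for other vectors. In both cases $x(V(H))=b(V(H))$ on $R_\star$.

For $W\subseteq V(H)$, let $\rho(W)$ and $\delta(W)$ be the sets of arcs of $H$ entering and leaving $W$. The *components* of $W$ are the node sets of the connected components of $H[W]$, with directions ignored. A set is *connected* if it has exactly one component, so the empty set is not connected. Let $\kappa$ be the number of components of $H$.

An *$H$-flow* for $(x,\lambda)$ is a vector $\phi$ on the arcs of $H$ such that

$$0\le\phi\le c,\qquad x_v=b_v+\phi(\rho(v))-\phi(\delta(v))\quad\text{for all }v\in V(H).$$

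An $s$–$t$ flow as in Proposition 1 saturates every arc of $G$ outside $H$. Hence $P$ consists of the points of $R_\star$ that have an $H$-flow. The conditions $x_j\ge0$ hold automatically for an $H$-flow, since no arc of $H$ leaves a terminal.

An arc $e=uv$ of $H$ gives a *residual arc* $u\to v$ if $\phi_e<c_e$, and a residual arc $v\to u$ if $\phi_e>0$. We say that $u$ *reaches* $v$ if there is a residual path from $u$ to $v$, possibly of length zero.

For $W\subseteq V(H)$ define two linear functions of $(x,\lambda)$:

$$\mathrm{in}_W=b(W)+c(\rho(W))-x(W),\qquad \mathrm{out}_W=x(W)-b(W)+c(\delta(W)).\tag{6}$$

Both are additive over the components of $W$. If $\phi$ is an $H$-flow for $(x,\lambda)$, summing the node equations over $W$ gives

$$\mathrm{in}_W=(c-\phi)(\rho(W))+\phi(\delta(W)),\qquad \mathrm{out}_W=\phi(\rho(W))+(c-\phi)(\delta(W)).\tag{7}$$

Thus both are nonnegative on $P$. The first vanishes exactly when no residual arc enters $W$, and the second exactly when none leaves $W$. For a cut $[S,\overline S]$ w.r.t. $U$ and $W=\overline S\setminus\{t\}$, definition (6) gives

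$$\sum_i k_i(S)\lambda_i-x(\overline U)=\mathrm{in}_W=\mathrm{out}_{V(H)\setminus W}\qquad\text{on }R_\star.\tag{8}$$

### 2.3 Reachability and dominating cuts

Call an $H$-flow *central* if $\lambda=\bar\lambda:=(1/m,\dots,1/m)$. All capacities in $H$ are then positive, so *every arc of $H$ is residual in at least one direction*.

Central flows exist. For $P^{\rm emb}_\le$, take $\phi=0$. For $P^{\rm emb}_=$, go down each tree and split the amount arriving at an inner node in proportion to the capacities of its leaving arcs. This is feasible by (4).

**Proposition 2** *For any central flow, every node of $H$ is reached from $T$ and reaches $T$.*

*Proof* Let $W$ be a nonempty set of inner nodes. Let $a$ and $d$ be the total capacities of the arcs of $G$ entering and leaving $W$. Both are positive, since every inner node lies on a directed path from $s$ to a terminal. As $x(W)=0$, we have $\mathrm{in}_W=a$ and $\mathrm{out}_W=d-b(W)$.

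For $P^{\rm emb}_\le$ we have $b(W)=0$. For $P^{\rm emb}_=$ we have $b(W)\le a<d$, as we see by summing (4) over $W$ and cancelling the arcs inside $W$. In both cases, by (7), some residual arc enters $W$ and some residual arc leaves it.

The nodes not reached from $T$ form a set of inner nodes that no residual arc enters. Those not reaching $T$ form one that no residual arc leaves. Both sets are therefore empty. □

A central flow is *$U$-optimal* if no node of $T\setminus\overline U$ reaches $\overline U$. One is obtained from any central flow by a maximum flow computation from $T\setminus\overline U$ to $\overline U$ in the residual network. Given a $U$-optimal flow, put

$$X_U=\{v: v\text{ is reached from }T\setminus\overline U\},\qquad Y_U=\{v: v\text{ reaches }\overline U\}.$$

These sets are disjoint, with $X_U\cap T=T\setminus\overline U$ and $Y_U\cap T=\overline U$. The components of $X_U$ and those of $Y_U$ are the *blocks* of $U$. No residual arc leaves a component of $X_U$, and none enters a component of $Y_U$.

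**Proposition 3** *Let $\phi$ be a $U$-optimal flow for the point $(x,\bar\lambda)$.*

1. *We have $(x,\bar\lambda)\in F_U$. Among the source sides of dominating cuts w.r.t. $U$ there is a smallest, $S^-$, and a largest, $S^+$, with respect to inclusion. They satisfy $X_U=S^-\cap V(H)$ and $Y_U=\overline{S^+}\setminus\{t\}$. In particular, the blocks do not depend on $\phi$.*
2. *Every node of a block $B$ lies on a residual walk inside $B$ that starts and ends in $B\cap T$.*

*Proof* 1. The cuts w.r.t. $U$ correspond to the sets $W=\overline S\setminus\{t\}\subseteq V(H)$ with $W\cap T=\overline U$. By (7) and (8),

$$\frac1m\sum_ik_i(S)\ge x(\overline U),$$

with equality exactly when no residual arc enters $W$. The sets $Y_U$ and $V(H)\setminus X_U$ have this property, and every $W$ that has it lies between them. So the bound is attained, the cuts attaining it are the dominating ones, and the assertions follow.

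2. A node of $X_U$ is reached from $T$ by a path inside $X_U$. It reaches $T$ by Proposition 2, and this second path cannot leave $X_U$. Likewise, a node of $Y_U$ reaches $T$ inside $Y_U$. It is reached from $T$ by Proposition 2, and this path lies in $Y_U$ because no residual arc enters $Y_U$. In either case the resulting walk is connected, so it stays in one block. □

Applying (8) to $S^-$ and $S^+$ and splitting into components, we obtain

$$g_U=\sum_{C\text{ component of }X_U}\mathrm{out}_C=\sum_{D\text{ component of }Y_U}\mathrm{in}_D\qquad\text{on }R_\star.\tag{9}$$

## 3 The affine hull and the facet inducing $s$–$t$ cuts

**Theorem 1** *Let $P$ be $P^{\rm emb}_\le$, or $P^{\rm emb}_=$ under assumption (4). The affine hull of $P$ is defined by (2) and the equations $x(K)=b(K)$ for the components $K$ of $H$, and $\dim P=|T|+m-1-\kappa$. If $U\subseteq V_t$ has $r$ blocks, then*

$$\dim P-\dim F_U=r-\kappa.$$

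*Proof* All summands in (9) are nonnegative on $P$, so they vanish on $F_U$. This gives one homogeneous equation for each block $B$, expressing $x(B\cap T)$ as a linear function of $\lambda$. The sets $B\cap T$ partition $T$, and are nonempty by Proposition 3(2). Hence these $r$ equations are linearly independent. We show that they span every equation

$$\sum_{v\in T}w_vx_v=\sum_{i=1}^m\mu_i\lambda_i\tag{10}$$

that is valid on $F_U$.

Fix a $U$-optimal flow and a block $B$. Suppose that $u,u'\in B\cap T$ are distinct and $u$ reaches $u'$. Pushing a small $\varepsilon>0$ along the path lowers $x_u$ and raises $x_{u'}$ by $\varepsilon$. This preserves $x(\overline U)$, so the point stays in $F_U$. Therefore $w_u=w_{u'}$.

By Proposition 3(2), for each $v\in B$ we can choose $p(v)\in B\cap T$ that reaches $v$, with $p(v)=v$ for $v\in T$. Two adjacent nodes of $B$ are joined by a residual arc, say $v\to v'$, and $v'$ reaches some $u'\in B\cap T$. Both $p(v)$ and $p(v')$ reach $u'$, so

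$$w_{p(v)}=w_{u'}=w_{p(v')}.$$

As $B$ is connected, $w$ is constant on $B\cap T$.

Subtracting multiples of the block equations now reduces (10) to $\sum_i\mu'_i\lambda_i=0$. The face $F_U$ contains a point with $\lambda=\bar\lambda$, and $\lambda$ is a unit vector at each of its vertices. So every $\epsilon_i$ occurs at some vertex, and $\mu'=0$.

The linear span of $F_U$ thus has dimension $|T|+m-r$. By (2), $\dim F_U=|T|+m-1-r$.

Finally take $U=V_t$. Then $Y_U=\emptyset$, so $F_U=P$ by (9). Also $X_U=V(H)$ by Proposition 2, so the blocks are the components of $H$. This gives the assertions about $P$, and the formula follows. □

We can now derive Theorems 5 and 6 of Dobrovoczki and Kis (2024).

**Theorem 2** *Let $U\subseteq V_t$, and let $S^-$ and $S^+$ be the smallest and largest source sides of dominating cuts w.r.t. $U$.*

1. *$U$ is facet inducing for $P^{\rm emb}_\le$ if and only if $S^-$ and $\overline{S^+}\setminus\{t\}$ are connected.*
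2. *Assume (4), and suppose that (2) and (3) define the affine hull of $P^{\rm emb}_=$. Then $U$ is facet inducing for $P^{\rm emb}_=$ if and only if $S^-\setminus\{s\}$ and $\overline{S^+}\setminus\{t\}$ are connected.*

*Proof* In both cases the two sets are $X_U$ and $Y_U$, by Proposition 3(1). Also $\kappa=1$: in the first case all trees contain $s$, and in the second $\dim P=n+m-2$. By Theorem 1, $F_U$ is a facet exactly when $U$ has two blocks. If $X_U$ or $Y_U$ is empty, then $F_U=P$ by (9). So $F_U$ is a facet exactly when each of the two sets has one component. □

**Remark 1** Part 2 is false without (4). Let $m=n=3$, and let $G_i$ have a single inner node $u_i$, which is the only child of $s$ in $G_i$. Give $u_1,u_2,u_3$ the children $\{v_1,v_2\}$, $\{v_1,v_3\}$, $\{v_2,v_3\}$, respectively. Put $\beta_{su_1}=2$, and $\beta_e=1$ otherwise. Then $\dim P^{\rm emb}_==4=n+m-2$. For $U=\{v_1,v_2\}$, the sets $S^-\setminus\{s\}=\{u_1,v_1,v_2\}$ and $\overline{S^+}\setminus\{t\}=\{v_3\}$ are connected. But $x=(\lambda_1,\lambda_1,\lambda_2+\lambda_3)$ on $F_U$, so $\dim F_U=2$.

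## 4 Separation algorithm

Algorithm 1 handles both polytopes. Steps 4 and 5 are the two choices of a component made by Dobrovoczki and Kis (2024). Step 1 has no effect when $\kappa=1$.

**Algorithm 1** Facet separation for $P^{\rm emb}_\star$

*Input:* $z^*=(x^*,\lambda^*)\in R_\star$.

1. If $z^*$ violates $x(K)=b(K)$ for a component $K$ of $H$, return this equation.
2. Find a minimum $s$–$t$ cut $[S,\overline S]$ in $N(x^*,\lambda^*)$. If its capacity is $\sum_jx_j^*$, report $z^*\in P$ and stop. Otherwise put $U=S\cap V_t$.
3. Compute a $U$-optimal flow $\phi$, and use its residual graph in the next two steps.
4. Choose a component $C$ of $X_U$ with $\mathrm{out}_C(z^*)<0$, and put $U'=C\cap V_t$.
5. Choose a component $D$ of $Y_{U'}$ with $\mathrm{in}_D(z^*)<0$, and put $U''=V_t\setminus D$.
6. Return the inequality $g_{U''}\ge0$.

We first check that the flow of step 3 remains optimal.

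**Proposition 4** *Let $\phi$ be $U$-optimal.*

1. *Let $C$ be a component of $X_U$, containing $s$ in the case of $P^{\rm emb}_\le$, and put $U'=C\cap V_t$. Then $\phi$ is $U'$-optimal and $X_{U'}=C$.*
2. *Let $D$ be a component of $Y_U$, and put $U'=V_t\setminus D$. Then $\phi$ is $U'$-optimal and $Y_{U'}=D$.*

*Proof* In part 1 we have $T\setminus\overline{U'}=C\cap T$. No residual arc leaves $C$, so by Proposition 3(2) the nodes reached from $C\cap T$ are exactly those of $C$. In part 2 we have $\overline{U'}=D\cap T$. No residual arc enters $D$, so the nodes reaching $D\cap T$ are exactly those of $D$. Both assertions follow. □

The case $\kappa=1$ of the next statement is Theorems 7 and 8 of Dobrovoczki and Kis (2024).

**Theorem 3** *Let $P$ be as in Theorem 1. Suppose that $X_U$ is connected, let $D$ be any component of $Y_U$, and put $U'=V_t\setminus D$. Then $F_{U'}$ is a facet of $P$ or equals $P$. If $\kappa=1$, it is a facet.*

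*Proof* Fix a $U$-optimal flow. By Proposition 4 it is $U'$-optimal, and $Y_{U'}=D$. The set $X_{U'}$ contains $X_U$ because $U\subseteq U'$, and it contains $Y_U\setminus D$ by Proposition 3(2). Let $C_0$ be its component containing $X_U$.

Suppose that $C$ is another component of $X_{U'}$. Every node of $C$ reaches $C\cap T$, which lies in $\overline U$ because $C$ misses $X_U$. Also $C$ misses $D=Y_{U'}$. Hence

$$C\subseteq Y_U\setminus D\subseteq X_{U'}.$$

So $C$ is a component of $Y_U\setminus D$, and thus of $Y_U$. No residual arc enters $C$, as it is a component of $Y_U$, and none leaves it, as it is a component of $X_{U'}$. Every arc of $H$ is residual in some direction, so $C$ is a component of $H$.

There are at most $\kappa-1$ such sets $C$, since none contains $D$. With $C_0$ and $D$, this makes at most $\kappa+1$ blocks of $U'$, and exactly two if $\kappa=1$. Now apply Theorem 1. □

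**Theorem 4** *Let $P$ be as in Theorem 1, and let $z^*\in R_\star$. Algorithm 1 decides whether $z^*\in P$. If $z^*$ is outside the affine hull of $P$, it returns a violated valid equation. For every other $z^*\notin P$, it returns a violated facet inducing inequality. It uses at most two maximum flow computations and $O(|E(G)|)$ further operations.*

*Proof* Step 1 is correct by Theorem 1. Step 2 is correct by Proposition 1 and the max-flow min-cut theorem. If the algorithm continues, then $\sum_ik_i(S)\lambda_i^*+x^*(U)<x^*(V_t)$. Since $k_i\le k_i(S)$, we get $g_U(z^*)<0$.

By (9), the component $C$ of step 4 exists. For $P^{\rm emb}_\le$ it contains $s$, since otherwise $b(C)=0$ and (6) would give $\mathrm{out}_C(z^*)\ge0$. By Proposition 4, $\phi$ is $U'$-optimal and $X_{U'}=C$. Hence $g_{U'}(z^*)=\mathrm{out}_C(z^*)<0$.

By (9) again, the component $D$ of step 5 exists, and Proposition 4 gives $g_{U''}(z^*)=\mathrm{in}_D(z^*)<0$. As $z^*$ lies in the affine hull of $P$, this excludes $F_{U''}=P$. Theorem 3, applied to $U'$, shows that $F_{U''}$ is a facet.

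Steps 2 and 3 each need one maximum flow. The remaining work is linear in the size of $G$. It consists of building the initial central flow, a constant number of graph searches, and evaluating (6) on three families of disjoint sets. The returned coefficients are those of $\mathrm{in}_D$. □

## 5 Final remarks

The facet criteria, the affine hull and the correctness of separation all follow from Proposition 2 and the decomposition (9). The two polytopes differ only in whether the source belongs to $T$.

The proofs never use the uniqueness of paths in the trees. They remain valid if each $G_i$ is an acyclic digraph in which every node lies on a path from $s$ to a terminal and no arc leaves a terminal. The subgraphs must still share only $s$ and terminals, and the left side of (4) becomes the sum of $\beta_e$ over all arcs entering $v$.

## References

Balas, E. (1985). Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods, 6*(3), 466–486.

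Dobrovoczki, P., & Kis, T. (2024). Facet separation for disjunctive constraints with network flow representation. *Annals of Operations Research, 341*, 825–857.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial structures and their applications* (pp. 69–87). Gordon and Breach.

Ford, L. R., & Fulkerson, D. R. (1962). *Flows in networks*. Princeton University Press.

Fujishige, S. (2005). *Submodular functions and optimization* (2nd ed.). Elsevier.

Joormann, I., Orlin, J. B., & Pfetsch, M. E. (2016). A characterization of irreducible infeasible subsystems in flow networks. *Networks, 68*(2), 121–129.

Kis, T., & Horváth, M. (2022). Ideal, non-extended formulations for disjunctive constraints admitting a network representation. *Mathematical Programming, 194*, 831–869.

Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Mathematical Programming, 7*, 97–107.

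Picard, J.-C., & Queyranne, M. (1980). On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study, 13*, 8–16.

Vielma, J. P. (2018). Embedding formulations and complexity for unions of polyhedra. *Management Science, 64*(10), 4721–4734.

Wallace, S. W., & Wets, R. J.-B. (1993). The facets of the polyhedral set determined by the Gale–Hoffman inequalities. *Mathematical Programming, 62*, 215–222.
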